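\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[round]{natbib}
\SetAlgorithmName{Mechanism}{Mechanism}{List of Mechanisms}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Strategyproof Maximum Matching without a Dictator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aziz, Islam and P\'apai (2025) match agents with dichotomous preferences to unit-capacity institutions with strict preferences. Their mechanisms are maximum, fair, non-bossy, and Pareto-efficient and strategyproof on both sides. When every agent accepts every institution, these mechanisms reduce to serial dictatorships of the institutions. We ask which group-strategyproof and efficient house allocation rules can take the place of serial dictatorship, and give an exact answer when there are at least two more agents than institutions. The institutions must choose one or two at a time, in an order that may depend on earlier choices, except that the last three may use any such rule. Thus no dictator is needed, but with four or more institutions Top Trading Cycles is ruled out as soon as three of them have endowments. If efficiency for institutions is weakened to fairness, every institution-proposing Deferred Acceptance rule can be used.
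\end{abstract}

\section{Introduction}

We study the assignment of agents to institutions when each agent only distinguishes acceptable institutions from unacceptable ones and each institution ranks the agents strictly. Daycare admission and the rationing of medical treatment are standard examples. Places are scarce in these markets, so the designer wants to fill as many as possible, to respect the rankings, and to give both sides a reason to report truthfully.

\citet{AIP} show that these goals are compatible. Their Rank-Maximal mechanisms fix an order of the institutions, and each institution in turn takes its best applicant subject to filling the largest possible number of places. The first institution therefore wins every contest for an agent that the size requirement does not settle. A designer may want to spread this power, for example by giving each daycare first claim on the children of its own neighborhood.

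Such claims are well understood in the \emph{flexible market}, where every agent accepts every institution. This is the house allocation problem, with agents in the role of houses. It has many group-strategyproof and efficient rules, including Top Trading Cycles (TTC) from any endowments. One cannot simply use such a rule in the flexible market and Rank-Maximal elsewhere, because an unmatched agent could then switch the mechanism by dropping one institution. This leads to our question:

\begin{quote}
\emph{Which house allocation rules extend from the flexible market to a maximum matching mechanism that is non-bossy, and efficient and strategyproof on both sides?}
\end{quote}

\paragraph{Contributions}
Let there be $n$ agents and $m\le n$ institutions, each with one place. We call a mechanism \emph{admissible} if it satisfies the axioms of \citet{AIP}. In a \emph{committee rule} the institutions are served one or two at a time. The two members of a pair divide the first claims on the agents between them, and the next committee may depend on the assignments so far. The last three institutions may use any group-strategyproof and efficient rule. We prove the following.
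\begin{enumerate}[nosep]
\item Every committee rule has an admissible extension (Theorem~\ref{thm:suff}).
\item If $n\ge m+2$, no other group-strategyproof and efficient rule has one (Theorem~\ref{thm:main}).
\item If $m\ge4$ and $n\ge m+2$, no admissible mechanism, group-strategyproof or not, gives three institutions each a first claim on some agent in the flexible market (Theorem~\ref{thm:two}).
\item If efficiency for institutions is weakened to fairness, institution-proposing Deferred Acceptance (DA) extends for all priorities (Theorem~\ref{thm:prom}).
\end{enumerate}

\medskip
The second and third results assume nothing about the extension beyond the axioms. In particular, the claims do not have to be honored outside the flexible market. Table~\ref{tab} compares the mechanisms.

\begin{table}[h!]
\centering
\small
\begin{tabular}{lccc}
\toprule
& Rank-Maximal & \textbf{Promotion} & \textbf{Committee}\\
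\midrule
Maximum size and fairness & \checkmark & \checkmark & \checkmark\\
Strategyproofness on both sides & \checkmark & \checkmark & \checkmark\\
Non-bossiness & \checkmark & \checkmark & \checkmark\\
Efficiency for institutions & \checkmark & -- & \checkmark\\
Institutions that can hold a first claim & $1$ & $m$ & $2$\\
\bottomrule
\end{tabular}
\caption{Three families of mechanisms, for $m\ge4$ and $n\ge m+2$. By Theorem~\ref{thm:two}, the last entry cannot be improved.}
\label{tab}
\end{table}

\section{Related Work}

Maximum matchings that respect heterogeneous priorities were studied by \citet{AB}. The mechanisms of \citet{AIP} are our starting point. \citet{DIY} use rules of a similar sequential kind in school choice, building on work of Sun, and characterize their outcomes for a given order of precedence among reserves. We do not assume any precedence, and ask how much of it the incentive axioms force.

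In house allocation, TTC is due to Gale \citep{SS} and was generalized by \citet{Papai}. \citet{PU} describe all group-strategyproof and efficient rules, and we use their theorem. \citet{RA} study such rules under a fixed feasibility constraint. In our problem the constraint is itself reported, by the other side of the market.

Rules that serve one or two participants at a time in a fixed order are not new. They arise from population and resource monotonicity \citep{EKP,EK} and from the efficiency of DA \citep{Ergin}. \citet{KS} show that serving pairs minimizes the worst-case number of blocking pairs under group-strategyproofness. A different class, with at most two owners at a time, arises from obvious strategyproofness \citep{BG}. These results do not concern maximum matchings in a reported graph, and to our knowledge the extension question has not been asked.

Our construction lets a rejected proposer start again with higher priority. This device is due to \citet{Kiraly}, and \citet{Kavitha} used it with many levels to obtain maximum matchings. \citet{HMY} and \citet{GMMY} prove one-sided strategyproofness of related algorithms by viewing them as DA in a larger market, and we borrow that idea.

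\section{Model and the Flexible Market}

We use the model of \citet{AIP}.
\begin{itemize}[nosep]
\item $N$ is a set of $n$ agents, and $D$ is a set of $m\le n$ institutions with one place each.
\item Agent $i$ reports a set $A_i\subseteq D$, possibly empty. She is an \emph{applicant} of each $d\in A_i$, and she is \emph{flexible} if $A_i=D$.
\item Institution $d$ reports a strict ranking $\succ_d$ of $N$, and prefers any agent to an empty place.
\end{itemize}

\medskip
A matching is \emph{individually rational} at $A$ if it gives institutions only their own applicants. Matchings at a profile $(A,\succ)$ are individually rational unless we say otherwise, and a \emph{mechanism} $f$ selects one at every profile. A matching is \emph{full} if it matches every institution. A profile is \emph{fillable} if it has a full matching.

In the flexible market all agents are flexible. A \emph{rule} $g$ selects a full matching of this market for each $\succ$, and $f$ \emph{extends} $g$ if it agrees with $g$ there. An institution \emph{owns} an agent under $g$ if it receives her whenever it ranks her first. This is the formal meaning of a first claim.

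\section{Axioms}

A matching is \emph{maximum} if no matching is larger; this makes it Pareto-efficient for the agents. It is \emph{fair} if no institution prefers an unmatched applicant to its assignment. It is \emph{efficient} if no matching Pareto-dominates it for the institutions. Efficiency implies fairness.

A mechanism is \emph{strategyproof} for a side if no member of that side gains by misreporting. It is \emph{non-bossy} if an unmatched agent who changes her report and stays unmatched does not change the matching. Only unmatched agents have anything to gain, so strategyproofness for agents and non-bossiness together are equivalent to the following condition.
\begin{itemize}
\item[(N)] Let $A$ and $A'$ differ only in the report of an agent $u$ who is unmatched in $f(A,\succ)$. If $f(A',\succ)$ leaves $u$ unmatched or matches her within $A_u$, then $f(A',\succ)=f(A,\succ)$.
\end{itemize}
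In particular, an unmatched agent who drops institutions changes nothing. A mechanism is \textbf{admissible} if it is maximum, efficient, strategyproof for institutions, and satisfies (N).

A rule is \emph{group-strategyproof} if no set of institutions can misreport so that none of them loses and one gains. Such a rule is strategyproof and has the following two properties \citep[Lemma~1]{Papai}; the second follows from the first by changing one ranking at a time.
\begin{itemize}[nosep]
\item \emph{Invariance.} If an institution changes its ranking and keeps its partner, the matching is unchanged.
\item \emph{Monotonicity.} If, for each institution, the set of agents ranked above its partner weakly shrinks, the matching is unchanged.
\end{itemize}

\subsection*{Reduction to Fillable Profiles}

A Rank-Maximal mechanism fixes an order of $D$. It compares matchings lexicographically in this order, first by which institutions are matched and then by how the institutions rank their partners. It is maximum, efficient and strategyproof for institutions \citep{AIP}.\footnote{We use only this formulation. Their SAFE formulation can differ from it at profiles that are not fillable. Let $d_1,d_2,d_3,d_4$, in this order, have the ranked applicant lists $(1,2)$, $(3)$, $(1,3)$, $(1,2)$. SAFE gives agent $1$ to $d_1$, whereas Rank-Maximal gives it agent $2$.} It satisfies (N) because the comparison does not depend on $A$, and the two matchings in (N) are available at both profiles.

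\begin{observation}\label{obs:fill}
Let $f$ select a full matching at each fillable profile, and complete it by a Rank-Maximal mechanism elsewhere. Each of fairness, efficiency, strategyproofness for institutions and (N) holds everywhere if it holds on fillable profiles.
\end{observation}

\begin{proof}
Fillability does not depend on $\succ$. Under the hypothesis of (N), both outcomes are matchings at both profiles, so $A$ is fillable if and only if $A'$ is.
\end{proof}

We therefore define our mechanisms on fillable profiles only.

\section{Promotion Mechanisms}

A Promotion mechanism is specified by a priority order over $D$ for each agent and a nonnegative integer starting level for each institution. An \emph{offer} $(d,i,\ell)$ is made by institution $d$ to agent $i$ at level $\ell$. Agents compare offers first by level, higher being better, and then by priority. The \emph{offer order} of $d$ lists its offers by increasing level and, within a level, according to $\succ_d$.

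\begin{algorithm}[h!]
\KwIn{A fillable profile, priorities and starting levels}
\While{some institution $d$ has no offer on hold}{
\lIf{$d$ has approached all its applicants at its current level}{raise its level by one}
$d$ makes an offer to its best applicant not yet approached at this level\;
the applicant holds her best offer so far and rejects any other\;}
\Return the matching formed by the offers on hold
\caption{\textbf{Promotion}}
\end{algorithm}

An agent who has received an offer holds one from then on. The first lemma limits the number of promotions.

\begin{lemma}\label{lem:level}
Let $\nu$ be a full matching, let $T\subseteq D$, and let $s$ be the highest starting level in $T$. When a member of $T$ is promoted to level $s+m$, some agent in $\nu(T)$ holds an offer from outside $T$.
\end{lemma}

\begin{proof}
Suppose not, and let $d_0$ be the promoted institution. If $j<m$ and $d_j\in T$ has level at least $s+m-j$, then $d_j$ has approached $\nu(d_j)$ at level $s+m-j-1$. So $\nu(d_j)$ holds an offer of at least that level from some $d_{j+1}\in T$. The map $d_j\mapsto d_{j+1}$ is injective and $d_0$ has no offer on hold. Hence $d_0,\dots,d_m$ are distinct, which is impossible.
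\end{proof}

Taking $T=D$ shows that all levels stay below $s+m$. The procedure thus ends with a full matching after at most $mn(s+m)$ offers.

\begin{lemma}\label{lem:compare}
Fix $\succ$, a run at $A$ and a run at $A'$. Suppose that $A=A'$, or that they differ only in the report of an agent $u$ who receives no offer in the first run. Then in the second run no institution goes past its final offer of the first run, in its offer order. Consequently every offer of the second run was made in the first, except for offers to $u$ from outside $A_u$.
\end{lemma}

\begin{proof}
The final offers of the first run are all available in the second. Consider the first time that one of them, $(d,i,\ell)$, is rejected there, say in favor of $(d',i,\ell')$. At this time $d'$ has not gone past its own final offer of the first run, and $i$ reports the same set at both profiles. So $(d',i,\ell')$ was also made in the first run. But then $i$ could not have ended that run holding $(d,i,\ell)$.
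\end{proof}

The case $A=A'$ shows that the outcome does not depend on the order of moves.

\begin{theorem}\label{thm:prom}
Every Promotion mechanism is maximum, fair, non-bossy and strategyproof on both sides. With equal starting levels, it extends institution-proposing DA for the given priorities.
\end{theorem}

\begin{proof}
The outcome is full. An unmatched agent receives no offer, so every institution that she accepts stops at its starting level with a better agent. This gives fairness.

In the situation of (N), Lemma~\ref{lem:compare} shows that $u$ receives no offer from $A_u$ at $A'$. By the hypothesis of (N), she is unmatched there. Applying the lemma in both directions shows that the two runs contain the same offers, and so have the same outcome.

For institutions we use \citet[Theorem~11]{HM}. It implies that in one-to-one matching with contracts and strict preferences, DA is strategyproof for the proposing side. Promotion is DA in the market whose contracts are the offers below level $s+m$, with the offer orders as the proposers' preferences. Let $d$ end with $(i,\ell)$ when reporting $\succ_d$ and with $(i',\ell')$ when reporting $\succ_d'$. The cited theorem gives $\ell\le\ell'$ and, with the reports exchanged, $\ell'\le\ell$. As the levels are equal, it also gives $i\succeq_d i'$.

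Finally, in the flexible market no institution exhausts its list when the starting levels are equal, because $n\ge m$.
\end{proof}

DA is not efficient for general priorities. The following special case is all that we need.

\begin{lemma}\label{lem:eff}
Suppose that all priority orders agree, except that the first two institutions may appear in either order. Then Promotion is efficient for any starting levels.
\end{lemma}

\begin{proof}
If the fair outcome $\mu$ is dominated, there is a cycle of institutions in which the partner of each is a preferred applicant of the previous one. If $d$ prefers its applicant $\mu(d')$ to $\mu(d)$, then $d$ approached her at its final level, and she ranks the final offer of $d'$ above that offer. So levels never fall along the cycle, and they all equal some $\ell$. Priority then rises at each step, so the cycle consists of the first two institutions $p$ and $q$.

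Agent $\mu(q)$ rejected the level-$\ell$ offer of $p$ in favor of an offer no better than the level-$\ell$ offer of $q$. No offer lies between these two. Hence $q$ made its final offer before $p$ did. By symmetry $p$ made its final offer before $q$ did, a contradiction.
\end{proof}

\section{Committee Mechanisms}

\subsection{Committee Rules}

A \emph{stage} consists of a committee $B$ of one or two institutions and an owner in $B$ for each agent. Every member of $B$ receives its first choice, except that a common first choice goes to her owner and the other member receives its second choice. \textbf{Committee rules} are defined recursively as the following rules:
\begin{enumerate}[nosep,label=(\roman*)]
\item the empty rule, if there are no institutions;
\item any group-strategyproof and efficient rule, if there are exactly three;
\item a stage, followed by a committee rule $g_\sigma$ for the remaining institutions and agents, which may depend on the outcome $\sigma$ of the stage.
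\end{enumerate}

\medskip
Case (ii) needs a separate construction, which is given in the appendix.

\begin{proposition}\label{prop:three}
For $m=3$, every group-strategyproof and efficient rule has an admissible extension.
\end{proposition}

\subsection{Definition of the Committee Mechanisms}

Consider a rule of type (iii) with first committee $B$. Let $P$ be the following Promotion mechanism. Each agent gives top priority to her owner, then to the other member of $B$ if there is one, and then to the remaining institutions in a common order. Members of $B$ start at level $m$, and all others at level $0$. Mechanism~\ref{mech:com} follows the rule as long as a full matching remains possible, and otherwise hands the current problem to $P$.

\begin{algorithm}[h!]
\KwIn{A fillable profile and a committee rule with first committee $B$}
Let only the members of $B$ make offers as in $P$, without promotions, until each has an offer on hold or has exhausted its applicants\;
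Let $\sigma$ be the resulting matching\;
\eIf{$\sigma$ matches all of $B$ and is contained in a full matching}{
\Return $\sigma$ together with the outcome of the extension of $g_\sigma$ on the remaining problem (\emph{direct case})\;}{
\Return $P(A,\succ)$ (\emph{fallback case})\;}
\caption{\textbf{Committee}}\label{mech:com}
\end{algorithm}

We call the first line of Mechanism~\ref{mech:com} the \emph{opening}.

\begin{example}
Let $B=\{p,q\}$, where $p$ owns $a$ and $q$ owns $b$. The ranked applicant lists are
\[
p:\ a,x \qquad\qquad q:\ b,y \qquad\qquad k:\ a,b.
\]
The opening gives $a$ to $p$ and $b$ to $q$, which leaves nobody for $k$. In the fallback, $k$ is promoted until it takes $a$, and the outcome is $\{(p,x),(q,b),(k,a)\}$. If $k$ ranks $b$ first, the outcome is $\{(p,a),(q,y),(k,b)\}$. Thus it is the ranking of $k$ that decides which owner gives way. \hfill$\diamond$
\end{example}

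\begin{theorem}\label{thm:suff}
Every committee rule has an admissible extension.
\end{theorem}

\begin{proof}
We use induction on $m$. Type (i) is trivial and type (ii) is Proposition~\ref{prop:three}. For type (iii), let $f$ be Mechanism~\ref{mech:com}. Its outcome is full. The flexible market is always in the direct case, so $f$ extends the rule.

We first note that \emph{in the direct case, $P(A,\succ)$ contains $\sigma$}. Start a run of $P$ with the opening, and take a full matching $\nu\supseteq\sigma$. The members of $B$ keep their partners until an outsider reaches level $m$. By Lemma~\ref{lem:level} with $T=D\setminus B$, there is no first time at which this happens.

\smallskip
\noindent\textbf{Efficiency.} In the fallback case Lemma~\ref{lem:eff} applies. In the direct case no member of $B$ can gain unless the other loses. A dominating matching would therefore contain $\sigma$, contrary to the induction hypothesis.

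\smallskip
\noindent\textbf{Institutions.} A member of $B$ always receives its partner under $P$, so it cannot gain by Theorem~\ref{thm:prom}. An outsider affects neither $\sigma$ nor the case that applies, and faces a strategyproof mechanism in both cases.

\smallskip
\noindent\textbf{Agents.} Let $A,A',u$ satisfy the hypothesis of (N), and let $\sigma,\sigma'$ be the results of the two openings. Agent $u$ receives no offer in the opening at $A$, since otherwise she would be matched.

\emph{Case 1: $A$ is in the direct case.} Apply Lemma~\ref{lem:compare} to the market whose only institutions are those in $B$. It shows that $\sigma'$ matches all of $B$, uses only $u$ and agents of $\sigma$, and does not match $u$ within $A_u$. The outsiders can keep their partners from $f(A,\succ)$, so $A'$ is in the direct case too. The hypothesis of (N) now implies that $\sigma'$ does not match $u$. Neither opening involves $u$, so $\sigma'=\sigma$, and the induction hypothesis applies.

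\emph{Case 2: both profiles are in the fallback case.} Theorem~\ref{thm:prom} applies.

\emph{Case 3: only $A'$ is in the direct case.} Agent $u$ is unmatched in $P(A,\succ)$, and $P(A',\succ)$ contains $\sigma'$. As $P$ is strategyproof for agents, $\sigma'$ does not match $u$ within $A_u$, and hence does not match her at all. So $\sigma'=\sigma$. Then $f(A',\succ)$ is a full matching at $A$ that contains $\sigma$, which puts $A$ in the direct case. Thus Case~3 cannot occur.
\end{proof}

The mechanism performs at most $m$ matching tests and at most one run of Promotion. It runs in polynomial time whenever the stages and the final three-institution rule can be evaluated in polynomial time.

\section{Properties of All Admissible Mechanisms}

Throughout this section $n\ge m+2$, $f$ is an admissible mechanism, and $g$ is the rule that it extends. We prove three lemmas and then two theorems. The idea is to make the flexible agents one too few and to see which institution must do without.

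Fix a set $F$ of $m-1$ agents, three institutions $p,q,r$, and three agents $x_p,x_q,x_r\notin F$. A ranking is \emph{$F$-first} if it puts $F$ above all other agents. For $S\subseteq\{p,q,r\}$ with $|S|\ge2$, define $A^S$ as follows. The agents in $F$ are flexible, $x_d$ accepts only $d$ for each $d\in S$, and all other agents accept nothing.

The profile $A^S$ is fillable. If all rankings are $F$-first, then fairness forces $f$ to match all of $F$. So exactly one $d\in S$ receives $x_d$. We call it the \emph{loser} of $S$.

\begin{lemma}\label{lem:loser}
Let all rankings be $F$-first.
\begin{enumerate}[nosep,label=(\alph*)]
\item The loser of a pair does not depend on the $F$-first rankings of its two members.
\item The loser of $\{p,q,r\}$ is the loser of both pairs that contain it.
\end{enumerate}
\end{lemma}

\begin{proof}
By strategyproofness, whether an institution receives an agent in $F$ does not depend on its own $F$-first ranking. Exactly one member of a pair does, which gives (a). If $d$ is not the loser of the triple, then $x_d$ is unmatched and can drop $d$ without changing the matching. This gives (b).
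\end{proof}

Call $o\in F$ \emph{spare} for a pair if the other $m-2$ institutions can be divided into groups, and $F\setminus\{o\}$ into one set for each group, with two properties. Each set has the size of its group, and each institution ranks its group's set above all other agents.

We shall use the following \emph{exchange argument} for such groups. Suppose that no institution outside the groups holds an agent of these sets. Then efficiency forces every group to hold its own set. Otherwise, let the members who hold an agent of their own set keep her, and give the rest of each set to the other members of its group. Every institution that moves gains.

\begin{lemma}\label{lem:link}
Let all rankings be $F$-first, let $o$ be spare for $\{d,v\}\subset\{p,q,r\}$, and let $v$ be the loser of this pair. If $d$ and $v$ switch to any $F$-first rankings with $o$ on top, then $g$ gives $o$ to $d$.
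\end{lemma}

\begin{proof}
Make the switch, and suppose that $g$ does not give $o$ to $d$. Let $e$ be the one of $x_p,x_q,x_r$ that is neither $x_d$ nor $x_v$. From now on only the ranking of $d$ and the agents' reports will change.

Let $d$ rank $o$ first and $e$ second. By strategyproofness it still does not receive $o$ in the flexible market. Hence the exchange argument applies with two more groups, $\{v\}$ with the set $\{o\}$ and $\{d\}$ with the set $\{e\}$. All agents outside $F\cup\{e\}$ are therefore unmatched. By (N), they can drop institutions one agent at a time without changing the matching. In this way we reach the profile $A^+$ that equals $A^{\{d,v\}}$ except that $e$ is flexible.

Now let $d$ rank $o$ first and $x_d$ second. At $A^+$ it does not receive $o$, by strategyproofness, so it receives $x_d$, by fairness. By the exchange argument the other institutions hold $F$. Thus $e$ is unmatched and can drop all institutions. We conclude that with this ranking $d$ receives $x_d$ at $A^{\{d,v\}}$.

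Suppose that at $A^{\{d,v\}}$ institution $d$ instead reports an $F$-first ranking with $o$ on top. Then $v$ receives $x_v$ by Lemma~\ref{lem:loser}(a). The exchange argument, with the extra group $\{d\}$ and the set $\{o\}$, gives $o$ to $d$. This is a profitable misreport.
\end{proof}

For a partial matching $\sigma$, a \emph{$\sigma$-profile} is a profile of rankings at which each institution in $\sigma$ ranks its $\sigma$-partner first.

\begin{lemma}\label{lem:key}
Let $p,q,r,k$ be distinct institutions and $a,b,c$ distinct agents, all outside $\sigma$. Suppose that at $\sigma$-profiles, $g$ gives $a$ to $p$ whenever $p$ ranks $a$ first, and gives $c$ to $q$ whenever $q$ ranks $c$ first. Then there is a $\sigma$-profile at which $q$ ranks $b$ first, $r$ ranks $c$ first and $b$ second, and $g$ gives $c$ to $p$.
\end{lemma}

\begin{proof}
Give the other $m-4$ institutions distinct first choices outside $\{a,b,c\}$, in agreement with $\sigma$. Let $F$ consist of these agents and $a,b,c$. Take $F$-first rankings with these first choices, where the remaining four begin as follows:
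\[
p:\ a \qquad\quad q:\ b,a \qquad\quad r:\ c,b \qquad\quad k:\ b,a.
\]
Agent $a$ is spare for $\{p,q\}$. If $p$ were the loser of this pair, Lemma~\ref{lem:link} would give $a$ to $q$ although $p$ ranks her first. So the loser is $q$. Likewise $c$ is spare for $\{q,r\}$, and the loser of that pair is $r$. By Lemma~\ref{lem:loser}(b), the loser of the triple is neither $p$ nor $q$. It is therefore $r$, and $r$ is also the loser of $\{p,r\}$.

Agent $c$ is spare for $\{p,r\}$, since $q$ and $k$ form a group with the set $\{a,b\}$. By Lemma~\ref{lem:link}, $p$ receives $c$ when it moves her to the top.
\end{proof}

\begin{theorem}\label{thm:two}
Let $m\ge4$ and $n\ge m+2$. Under any admissible mechanism, at most two institutions own an agent in the flexible market.
\end{theorem}

\begin{proof}
Suppose that $p,q,r$ own $a,c,b$, respectively. By strategyproofness, an institution never does worse than an agent that it owns. Take the profile of Lemma~\ref{lem:key} with $\sigma$ empty. There $p$ receives $c$, so $r$ receives $b$, and $q$ does not receive $b$. Let $q$ rank $b$ first and $c$ second. It still does not receive $b$, so it receives $c$, and $r$ again receives $b$. Both $q$ and $r$ would gain by exchanging partners, contrary to efficiency.
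\end{proof}

For the characterization we need two facts about group-strategyproof and efficient rules.

\paragraph{Continuations}
Say that such a rule $g$ \emph{secures} $\sigma$ if its outcome contains $\sigma$ at every $\sigma$-profile. At these profiles no other institution can obtain an agent of $\sigma$. By strategyproofness and invariance, the outcome then depends only on how the remaining institutions rank the remaining agents. This defines a \emph{continuation} $g_\sigma$, which is again group-strategyproof and efficient. By monotonicity, whenever $g(\succ)$ contains $\sigma$, its remainder is given by $g_\sigma$. If $g_\sigma$ secures $\tau$, then $g$ secures $\sigma\cup\tau$.

\paragraph{Controllers}
\citet[Theorem~1]{PU} show that every group-strategyproof and efficient rule is a trading cycles rule. We need only its first round. If there are at least three institutions and more agents than institutions, each agent has a \emph{controller} in $D$ such that the following hold.
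\begin{enumerate}[nosep,label=(C\arabic*)]
\item With at most one exception, each agent is owned by her controller.
\item If there is an exception, her controller (the broker) controls nobody else, and there are at least two other controllers.
\item If each of two institutions ranks first an agent controlled by the other, then both receive their first choices.
\end{enumerate}
The last clause of (C2) is a normalization. If a broker faces a single owner, that owner obtains any agent that it ranks first, and we declare it the controller of all agents.

\begin{theorem}\label{thm:main}
Let $n\ge m+2$. A group-strategyproof and efficient rule has an admissible extension if and only if it is a committee rule.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:suff}. For the other, let $g$ have an admissible extension, and let $h=g_\sigma$ for a secured $\sigma$, possibly empty. We show that $h$ begins with a stage unless it has zero or three institutions. Every outcome of a stage is secured, so the theorem then follows by induction.

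With one institution, the claim follows from efficiency. With two, efficiency gives them their first choices if these differ. Otherwise one receives the common first choice and the other its second choice. By strategyproofness, neither can affect who receives the common first choice by reordering the other agents. So $h$ is a stage.

Now let $h$ have at least four institutions.

\smallskip
\noindent\textbf{Case 1:} \emph{There are at least three controllers.} By (C1), we can choose distinct controllers $p,q,r$ of agents $a,c,b$, respectively, such that $p$ owns $a$ and $q$ owns $c$. At the profile of Lemma~\ref{lem:key}, (C3) gives $c$ to $r$, whereas the lemma gives her to $p$. So this case is impossible.

\smallskip
\noindent\textbf{Case 2:} \emph{There is one controller.} By (C1) and (C2) it owns every agent, and it forms a committee by itself.

\smallskip
\noindent\textbf{Case 3:} \emph{There are two controllers, $p$ and $q$.} By (C1) and (C2), each owns the agents that it controls. Let $q$ own $b$. Then $h$ secures $\{(q,b)\}$; let $h'$ be the continuation.

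No institution $r\ne p$ owns an agent $c$ under $h'$. This is clear if $p$ owns $c$ under $h$. If $q$ does, apply Lemma~\ref{lem:key} with any agent $a$ owned by $p$ and any fourth institution $k$ of $h$. It yields a profile at which $q$ ranks $b$ first, while $r$ ranks $c$ first and does not receive her. By (C1) and (C2) applied to $h'$, it follows that $p$ owns every agent under $h'$.

Thus, whenever $q$ ranks one of its own agents first, it receives her and $p$ receives its best remaining agent. The same holds with $p$ and $q$ exchanged. At all other profiles both receive their first choices by (C3). This is the stage with committee $\{p,q\}$.
\end{proof}

\section{Conclusion}

Maximum size, efficiency, non-bossiness and two-sided strategyproofness do not require a dictator among the institutions, but they sharply limit trade. When $n\ge m+2$, the group-strategyproof and efficient rules that survive are exactly the committee rules. A designer with four or more institutions who wants to give first claims to three of them must then drop an axiom. Theorem~\ref{thm:prom} shows that weakening efficiency to fairness is enough.

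Some surplus of agents is needed for these restrictions. If $n=m$, no agent is unmatched at a fillable profile, so by Observation~\ref{obs:fill} any strategyproof and efficient rule can be combined with Rank-Maximal outside the flexible market. We have not settled the case $n=m+1$ for $m\ge4$. We also leave open the exact description of the extendable rules that are not group-strategyproof, although Lemma~\ref{lem:key} and Theorem~\ref{thm:two} apply to them.

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:three}}

Let $g$ be a group-strategyproof and efficient rule for three institutions, and fix a fillable profile. The \emph{adjusted ranking} of an institution moves its applicants to the top, keeping the order among applicants and among non-applicants. Let $\mu$ be the outcome of $g$ at the adjusted rankings. It need not be individually rational. An institution is \emph{stranded} if $\mu$ gives it a non-applicant.

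\begin{lemma}\label{lem:strand}
Suppose that every institution has at least two applicants and that $k$ is stranded. Then $k$ has exactly two applicants, $a$ and $b$, and the other two institutions hold them under $\mu$. Neither of these is stranded, and each has its partner above all agents outside $\{a,b\}$ in its adjusted ranking.
\end{lemma}

\begin{proof}
By efficiency of $g$, every applicant of $k$ is held by another institution, so there are exactly two. Neither holder ranks an unassigned agent above its partner. Nor does it rank $\mu(k)$ above its partner, since it could then exchange with $k$. So only $a$ or $b$ can be ranked above its partner. A stranded holder would have two applicants above its partner, which is impossible.
\end{proof}

\paragraph{Winners and completions}
Suppose that $k$ ranks $a$ first and the other two institutions rank $i\ne a$ first. By efficiency, $g$ gives $i$ to one of the latter two. By strategyproofness, which one does not depend on the rest of their rankings. If both rank $a$ last, then $k$ receives $a$ by efficiency, so by invariance the rest of $k$'s ranking does not matter either. We call the recipient the \emph{$(k,a)$-winner of $i$}.

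If some full matching gives $a$ to $k$, define the full matching $C(k,a)$ as follows. Institution $k$ receives $a$. Each of the other two \emph{names} its best applicant other than $a$, and receives her if the names differ. If both name $i$ and one of them has no applicant outside $\{a,i\}$, that one receives $i$. Otherwise the $(k,a)$-winner receives $i$. The remaining institution receives its best applicant outside $\{a,i\}$. We record two facts.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Withdrawing applications that $C(k,a)$ does not use leaves it unchanged.} An institution that receives the agent it names still names her. An institution that loses her keeps its own partner as an applicant, so it either loses again or names that partner.
\item \emph{If $\mu$ is individually rational and gives $a$ to $k$, then $\mu=C(k,a)$.} If the names differ, this follows from efficiency. If both name $i$, efficiency gives $i$ to one of them, say $d$, and gives the other its best applicant outside $\{a,i\}$. By monotonicity, $\mu$ persists when $k$ moves $a$ to the top and the other two move $i$ to the top. So $d$ is the $(k,a)$-winner.
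\end{enumerate}

\paragraph{The mechanism}
Define $f$ by three cases.
\begin{enumerate}[nosep,label=(\Roman*)]
\item If some $k$ has a single applicant $a$, select $C(k,a)$.
\item Otherwise, if $\mu$ is individually rational, select $\mu$.
\item Otherwise, let $k$ be the stranded institution and $a\succ_k b$ its applicants. Select $C(k,a)$.
\end{enumerate}

\medskip
The choice of $k$ in (I) is immaterial: if two institutions have single applicants, the third receives its best remaining applicant. In (III), the holder of $b$ under $\mu$ names $b$, by Lemma~\ref{lem:strand}. If both institutions name $b$, then by fillability one of them has an applicant outside $\{a,b\}$. So $C(k,a)$ is defined, and it gives $b$ to an institution that names her.

The outcome is full, and $f$ extends $g$. In (II) the outcome is efficient because $g$ is. In (I) and (III), $k$ has its best applicant, and given this neither of the others can gain unless the other loses. So $f$ is efficient.

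\paragraph{Strategyproofness for institutions}
Fix $A$, an institution $d$, and the other two rankings. Whether (I) applies depends only on $A$. In that case $k$ has no choice. Each other institution receives its best applicant other than $a$, except that the agent named by its rival may be unavailable, for reasons independent of its report. So assume that all institutions have at least two applicants.

Let $S$ be the set of applicants that $d$ can obtain under $g$ against the other two adjusted rankings. If $S$ is empty, $d$ is always stranded and receives its best applicant. Otherwise $\mu$ gives $d$ its best agent in $S$. By invariance, each $o\in S$ determines the whole outcome $\mu_o$ of $g$. Call $o$ \emph{bad} if $\mu_o$ strands an institution.

If $f$ always gives $d$ its best agent in $S$, we are done. Otherwise fix a report at which the best agent $o$ in $S$ is bad and $f$ gives $d$ someone else. Let $\mu_o$ strand $k$, with applicants $a\succ_k b$, and let $t$ be the third institution. Then $o\in\{a,b\}$. Moreover $t$ names $b$: either $t$ holds $b$ under $\mu_o$, or $d$ holds $b$, names her and loses her.

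If $t$ has no applicant outside $\{a,b\}$, then no full matching gives $a$ or $b$ to $d$. By efficiency $d$ always receives its best other applicant, and we are done. So let $t$ have an applicant $y\notin\{a,b\}$. Let $X$ be the set of applicants of $d$ outside $\{a,b\}$. Call $d$ \emph{strong} if $b$ is its applicant and $d$ is the $(k,a)$-winner of $b$.

\smallskip
\emph{Claim 1: every bad agent strands $k$, and so lies in $\{a,b\}$.} If $t$ were stranded, its applicants would be $b$ and $y$. By Lemma~\ref{lem:strand}, $k$ would hold $b$ and prefer her to $a$, which is false.

\smallskip
\emph{Claim 2: $X\subseteq S$.} If $x\in X\setminus S$, then ranking $x$ first and $o$ second yields $\mu_o$. This contradicts the last assertion of Lemma~\ref{lem:strand}.

\smallskip
\emph{Claim 3: if $d$ is strong, then $b\in S$.} Otherwise $o=a$, and ranking $b$ first and $a$ second yields $\mu_a$, in which $t$ holds $b$. By efficiency $t$ does not have $a$ above $b$ in its adjusted ranking, so it has $b$ first by Lemma~\ref{lem:strand}. This makes $t$ the $(k,a)$-winner of $b$, a contradiction.

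\smallskip
\emph{Claim 4: if $o'\in S\cap\{a,b\}$ is not bad, then $o'=b$ and $d$ is strong.} Here $\{o,o'\}=\{a,b\}$, so $b$ is an applicant of $d$. Let $d$ rank $o'$ first. Under $\mu_{o'}$, institutions $d$ and $k$ hold $a$ and $b$, and $t$ ranks $b$ above its partner. By monotonicity, $\mu_{o'}$ persists when $t$ moves $b$ to the top. If $o'=b$, this shows that $d$ is strong.

If $o'=a$, now let $d$ rank $b$ first and $a$ second, so that it receives one of them. If it received $a$, the matching would still be $\mu_a$, and $d$ and $k$ would gain by an exchange. So it receives $b$ and is strong. But then $o=b$ and $C(k,a)$ gives $b$ to $d$ at the report fixed above, contrary to the choice of that report.

\smallskip
If $X$ is empty, Claims 1 and 4 show that $d$ receives $b$ at every report. Otherwise let $Z=X\cup\{b\}$ if $d$ is strong, and $Z=X$ if not. Then $Z\subseteq S$ by Claims 2 and~3. Consider any report of $d$. If its best agent in $S$ is bad, the outcome is $C(k,a)$ by Claim~1, and $d$ receives its best agent in $Z$. If its best agent in $S$ is not bad, $d$ receives her. She lies in $Z$ by Claim~4, so she is again the best agent in $Z$. As $Z$ does not depend on the report, $d$ cannot gain.

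\paragraph{Condition (N)}
We first show that \emph{if an agent $u$ drops institutions other than her partner, the outcome is unchanged, except possibly when the original profile is in case (III) and $u\in\{a,b\}$}.

In case (I) this is (F1). In case (II), $\mu$ persists by monotonicity and remains individually rational. It is still selected, by (F2) if the new profile is in case (I).

In case (III) with $u\notin\{a,b\}$, the adjusted ranking of $k$ does not change. By Lemma~\ref{lem:strand} and monotonicity, $\mu$ persists and still strands $k$. If the new profile is in case (III), (F1) applies. Otherwise some $d\ne k$ is left with a single applicant. She is its partner under both $\mu$ and $C(k,a)$, so she is $b$. Both $C(d,b)$ and $C(k,a)$ then give $a$ to $k$, give $b$ to $d$, and give the third institution its best applicant outside $\{a,b\}$.

Now let $A,A',u$ satisfy the hypothesis of (N), and let $u$ report $A_u\cap A_u'$ at $A''$. In case (III) both $a$ and $b$ are matched, so the exception does not apply at $A$, and $f(A'',\succ)=f(A,\succ)$. Likewise $f(A'',\succ)=f(A',\succ)$, unless $A'$ is in case (III) with $u\in\{a,b\}$.

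In that event $f(A,\succ)$ is a full matching at $A'$ that avoids $u$. It gives $k$ the other agent of $\{a,b\}$, and gives the other two institutions agents outside $\{a,b\}$. The partner of $u$ in $f(A',\succ)$ is $k$ if $u=a$, and is an institution that names $b$ if $u=b$. In both cases this institution prefers $u$ to its partner in $f(A,\succ)$. It belongs to $A_u$ by hypothesis, which contradicts fairness at $A$. Hence (N) holds, and Observation~\ref{obs:fill} completes the proof. \qed

\end{document}
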